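# Exploration vs Safety at an Unknown Level: How Many Catastrophes Does Max-Min Learning Take?

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a hazardous environment, one seldom knows in advance how much safety is attainable. This paper counts the *catastrophes* of a bandit learner: the rewards that fall below the best level some policy of a class $\Pi$ can guarantee. This level is unknown, so the learner does not recognize its own catastrophes. The first contribution is the Trust-MIN algorithm. With $K$ arms, $T$ i.i.d. rounds and no assumption on the distribution, it suffers $O(K\log|\Pi|\log^2T)$ catastrophes in expectation. The count remains polylogarithmic in sequential decision problems of any fixed depth, whatever the number of states. The second contribution is the deterministic Rank-MIN algorithm, which suffers $O(\sqrt{KT\log|\Pi|})$ catastrophes on every sequence, a rate shown to be optimal. Finally, all classes of contextual policies are classified. The optimal count is bounded, polylogarithmic or linear on i.i.d. data, and bounded, of order $\sqrt T$ or linear on arbitrary data. When bounded, it converges to an eluder dimension.

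## 1. Introduction

The multi-armed bandit (MAB) framework evaluates a learner on everything it gathers while learning. In domains such as energy management or robotics, the worst outcomes matter most. Galichet, Sebag and Teytaud (2013) therefore considered the MIN algorithm, which selects the arm whose lowest observed reward is highest. They also proposed MaRaB, which trusts the arms it has often selected. They assessed safety through the low tail of the sorted rewards, and asked for an extension to sequential decision making.

This paper turns the low tail into the objective. The *floor* of a policy is the lowest reward it can yield, and the *safety level* $a^*$ is the highest floor in the policy class. A *catastrophe* is a gathered reward below $a^*$. If there are at most $c$ catastrophes, then from rank $c+1$ onward the sorted rewards meet the best guarantee available to an oracle.

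With $K$ arms and no side information, MIN suffers at most $K-1$ catastrophes, since an arm that falls below $a^*$ is never selected again. When decisions depend on observations, the same argument gives $|\Pi|-1$, which is useless for realistic classes. If $a^*$ were known, a plurality vote among the policies that have never failed would give $K\ln|\Pi|$. Without $a^*$, the learner faces a dilemma. If it aims too high, it pays catastrophes to refute each unattainable level in turn. If it aims too low, every round may be a catastrophe without its noticing.

The main result is that this dilemma costs only logarithmic factors in stochastic environments (Theorem 4.4). No density, margin or model assumption is needed. The algorithm uses MIN to propose policies, and follows each proposal only as far as it has been tested (section 3). In adversarial environments the optimal count is instead of order $\sqrt{KT\log|\Pi|}$ (Theorem 4.9 and Proposition 5.3). Together with the lower bounds of section 5, this classifies all classes of contextual policies by their eluder, Littlestone and Natarajan dimensions $d_E,d_L,d_N$ (Theorem 5.4):

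| Policy class | Stochastic | Adversarial |
|---|---|---|
| $d_E<\infty$ | tends to $d_E$ | tends to $d_E$ |
| $d_E=\infty$, $d_L<\infty$ | $(\log T)^{\Theta(1)}$ | $\Theta(\sqrt T)$ |
| $d_L=\infty$, $d_N<\infty$ | $(\log T)^{\Theta(1)}$ | $\Theta(T)$ |
| $d_N=\infty$ | $\Theta(T)$ | $\Theta(T)$ |

The remaining gaps are discussed in section 6.

## 2. State of the art

This section fixes the notations, then situates the problem in the literature.

### 2.1 Formal background

The learner plays $T$ episodes of depth $H$. In an episode it observes $x_1$, selects an arm $i_1\in[K]$ (with $K\ge2$), observes $x_2$, and so on. After $H$ selections it receives a reward in $[0,1]$. A *history* is a prefix of $(x_1,i_1,\dots,x_H,i_H)$, and it is *complete* if it is the whole sequence.

Each episode is governed by a hidden *scenario* $\omega$. It fixes the observation that follows each sequence of fewer than $H$ arms, and the reward $r(\omega,\mathbf i)$ of each $\mathbf i\in[K]^H$. The complete history produced by $\mathbf i$ is denoted $s(\omega,\mathbf i)$.

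A policy $\pi$ maps histories to arms. In scenario $\omega$ it selects a sequence $\pi(\omega)$ and earns $r(\omega,\pi):=r(\omega,\pi(\omega))$. It *agrees* with an episode if $\pi(\omega)$ is the sequence actually played, which the learner can check from its observations. The learner knows a class $\Pi$ of at least two policies. The case $H=1$ is the contextual bandit, where episodes are called rounds and observations are called contexts. Constant policies give the standard MAB. The usual measurability conditions are assumed for infinite classes.

In the **stochastic** setting, the scenarios are i.i.d. with unknown law $\nu$. This covers all finite-horizon Markov decision processes, including partially observed ones. For a risk level $\alpha\in[0,1)$, let
$$v_\alpha(\pi)=\sup\{v:\mathbb P(r(\omega,\pi)<v)\le\alpha\},\qquad v^*_\alpha=\sup_{\pi\in\Pi}v_\alpha(\pi).$$
Note that $\mathbb P(r(\omega,\pi)<v_\alpha(\pi))\le\alpha$. The floor of $\pi$ is its essential infimum $v_0(\pi)$, and $a^*=v_0^*$.

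In the **adversarial** setting, $\omega_1,\dots,\omega_T$ is an arbitrary sequence and $a^*=\max_\pi\min_t r(\omega_t,\pi)$.

In both settings $C_T$ is the number of gathered rewards strictly below $a^*$. Likewise $C_T^\alpha$ counts those below $v_\alpha^*$. Let $\mathcal S_T(\Pi)$ and $\mathcal A_T(\Pi)$ be the minimax values of $\mathbb E[C_T]$ over randomized learners in the stochastic and adversarial settings. A sample minimum is almost surely at least the essential infimum, so $\mathcal S_T\le\mathcal A_T$.

Three dimensions are used, all for $H=1$.

- The *eluder dimension* $d_E$ is the supremum of the lengths $n$ of sequences $(x_1,b_1),\dots,(x_n,b_n)$ for which there exist $\pi_1,\dots,\pi_{n+1}\in\Pi$ with
$$\pi_j(x_j)=b_j\quad(j\le n),\qquad \pi_j(x_k)\ne b_k\quad(k<j\le n+1).\tag{1}$$
- The *(bandit) Littlestone dimension* $d_L(V)$ of $V\subseteq\Pi$ is defined from complete $K$-ary trees whose nodes carry contexts and whose outgoing edges carry the $K$ arms. It is the supremum of the depths of such trees in which every root-to-leaf path $(x_1,b_1),(x_2,b_2),\dots$ is avoided by some $\pi\in V$, meaning $\pi(x_k)\neq b_k$ for all $k$. One sets $d_L(\emptyset)=-1$ and $d_L=d_L(\Pi)$.
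- The *Natarajan dimension* $d_N$ is the supremum of the sizes of sets of contexts, each given two distinct arms, on which $\Pi$ realizes every choice among these arms.

### 2.2 Related work

Risk-aware MAB algorithms mostly minimize the regret for a risk measure, such as the mean-variance (Sani et al., 2012), the entropic risk (Maillard, 2013) or the conditional value at risk (Baudry et al., 2021). For the latter the minimax regret is of order $\sqrt{KT/\alpha}$ (Wang et al., 2023), which is vacuous in the max-min limit. Results at this limit require mass near the infimum (Galichet et al., 2013), or concern tabular problems and depend on the smallest visit probabilities (Du et al., 2023). Constrained bandits take the safety threshold as an input (Sui et al., 2015; Chen et al., 2022; Pacchiano et al., 2024).

When $a^*$ is known, counting catastrophes is a mistake-bound problem with bandit feedback (Littlestone, 1988; Auer and Long, 1999), and $d_L$ mistakes suffice (Daniely et al., 2011). For finite $K$, $d_L$ is finite exactly when the ordinary Littlestone dimension is (Daniely and Helbertal, 2013).

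When $a^*$ is unknown but the scenarios are i.i.d. and fully observed, the problem is that of scenario optimization (Calafiore and Campi, 2005). Combining this approach with a uniform exploration phase gives a bound of order $\sqrt{KT\log|\Pi|}$, which Theorem 4.4 makes polylogarithmic in $T$. Expert algorithms such as Exp4 (Auer et al., 2002) do not apply directly, since the loss $\mathbf 1\{r<a^*\}$ is not observed.

The closest classification concerns apple tasting (Helmbold et al., 2000), where the mistake count is of order $1$, $\sqrt T$ or $T$ (Raman et al., 2024; see Chase and Mehalel, 2024, for deterministic learners). There, one action reveals whether it was a mistake, whereas here no action does.

The eluder dimension is due to Russo and Van Roy (2013). Definition (1) is a variant of its combinatorial form (Foster et al., 2021; Li et al., 2022). Scenarios are the trajectory trees of Kearns et al. (1999). The idea of counting how often an arm *would have been* selected in a context appears in Xu and Zeevi (2020).

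## 3. Overview of Trust-MIN and Rank-MIN

This section describes the algorithms. All of them use the rewards only through comparisons.

After $t$ episodes, the *index* of a policy is the $(k_t+1)$-th smallest reward among the episodes it agrees with, or $+\infty$ if there are too few. Here $k_t=0$ if $\alpha=0$, and $k_t=\lfloor2\alpha t+\ln T\rfloor$ otherwise. A *leader* is a policy with maximal index. MIN always plays a leader for $\alpha=0$.

### 3.1 Trust-MIN

A leader has a clean record, but this means little where its choices have hardly been tried. Trust-MIN follows it with small probability in such places, and otherwise hands over to an earlier leader.

**Epochs.** Let $\lambda=\lceil\log_2(T+1)\rceil$ and $m_h=(K\lambda)^{H+1-h}$ for $1\le h\le H+1$. Time is divided into $m_1$ epochs of length 1, then $m_1$ epochs of length 2, then of length 4, and so on. The last epoch is cut short at time $T$. There are at most $\lambda m_1$ epochs, of nominal length at most $2^{\lambda-1}$. Epoch $j$ starts after $t_j$ episodes, and $\pi_j$ is a leader at that time.

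**Trust.** For a history $s$, let $J(s)$ be the increasing list of the epochs whose leader would select all the arms in $s$. Each $j\in J(s)$ has a *trust* $f_j(s)$, defined recursively.

- For $s=(x_1)$, $f_j(s)$ is the nominal length of epoch $j$.
- Let $s$ end with the $h$-th observation and let $i$ be an arm. The first member of $J(s,i)$ has trust 1. Consider a later member $j$ whose predecessor in this list has trust $g$. Then $f_j(s,i)=2g$ if $2g\le f_j(s)$ and at least $m_{h+1}$ earlier members of the list have trust $g$. Otherwise $f_j(s,i)=g$.
- Appending a further observation changes neither the list nor the trust.

For $H=1$, the trust in an arm at a context thus doubles whenever a leader recommends it again, up to the epoch length.

**Mentors.** Let $s$ end with an observation. An epoch $j\in J(s)$ is *strong* at $s$ if $f_j(s,\pi_j(s))=f_j(s)$, and *weak* otherwise. The *mentor* of the $k$-th weak epoch with trust $f$ at $s$ is the $k$-th strong epoch with trust $f/2$ at $s$.

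**Selection rule.** Each episode starts by following the current epoch. When following $j$ at history $s$, the learner keeps following $j$ with probability
$$f_j(s,\pi_j(s))\,/\,f_j(s),$$
and otherwise switches to the mentor of $j$ at $s$. It then selects the arm recommended by the leader of the epoch it follows.

Trust only needs to be computed along the current history, from the stored leaders. The class $\Pi$ is searched once per epoch, that is, at most $K\lambda^2$ times when $H=1$.

### 3.2 Rank-MIN

Rank-MIN measures sets of policies by a size $\sigma$, with $\sigma(\emptyset)=0$. Either $\Pi$ is finite and $\sigma(V)=|V|$, or $H=1$, $d_L<\infty$ and $\sigma(V)=2^{d_L(V)}$ for nonempty $V$. Let $\bar K=K^H$, let $g\ge2\bar K$ be an integer parameter, and put $\gamma=2^{1/g}$.

After $t$ episodes, sort them by increasing reward, breaking ties by time. For $1\le\ell\le t$, let $V_\ell$ be the set of policies that agree with none of the $\ell$ worst episodes. Set $V_\ell=\Pi$ for $\ell\le0$ and $V_\ell=\emptyset$ for $\ell>t$. Thus $V_\ell$ contains the candidates left if there have been exactly $\ell$ catastrophes. With $\sigma_\ell=\sigma(V_\ell)$, define
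$$Z=\max_{\ell\in\mathbb Z}\gamma^\ell\sigma_\ell,\qquad \Phi=\sum_{\ell\in\mathbb Z}\gamma^{2\ell}\sigma_\ell .$$
Let $\ell^*$ be the largest $\ell$ with $\gamma^{\ell+1}\sigma_\ell>Z$. Let $I=\{\ell^*-g+1,\dots,\ell^*\}$ and $\Phi^+=\sum_{\ell>\ell^*}\gamma^{2\ell}\sigma_\ell$.

Write $\delta_\ell$ for the decrease of $\sigma(V_\ell)$ when the policies that agree with the coming episode are removed. Rank-MIN plays so that
$$\sum_{\ell>\ell^*}\gamma^{2\ell}\delta_\ell\ge\frac{\Phi^+}{2\bar K}\qquad\text{if }\Phi^+\ge\tfrac25\Phi,\tag{2}$$
$$\delta_\ell\ge\frac{\sigma_{\ell^*}}{\bar K}\ \text{ for all }\ell\in I\qquad\text{otherwise.}\tag{3}$$
Lemma 4.7 shows how this is done.

## 4. Analysis

This section proves the upper bounds, first for stochastic environments and then for adversarial ones.

### 4.1 Stochastic environments

The analysis relies on three lemmas. The first checks that Trust-MIN is well defined. The second shows that all its plays are covered by earlier tests of the leaders. The third shows that these tests carried little risk.

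**Lemma 4.1.** *Let $s$ end with the $h$-th observation. Along $J(s)$, the trust starts at 1 and changes only by doubling, after at least $m_h$ occurrences of the previous value. Moreover $f_j(s,i)\le f_j(s)$ for $j\in J(s,i)$, and every weak epoch at $s$ has a mentor, which precedes it.*

**Proof.** The first claim holds by construction. Since $f_j(s)$ is nondecreasing in $j$, the doubling rule preserves $f_j(s,i)\le f_j(s)$.

Fix an arm $i$ and a value $g$. Suppose $j\in J(s,i)$ has trust $g$ and is preceded in this list by $m_{h+1}$ members with trust $g$. It was not doubled, so $g\le f_j(s)<2g$. Both $g$ and $f_j(s)$ are powers of two, so $j$ is strong. There are $K$ arms and at most $\lambda$ values, hence at most $K\lambda m_{h+1}=m_h$ weak epochs at $s$ in all.

Let $j$ be the $k$-th weak epoch with trust $f$ at $s$. Then $f\ge2$, and at least $m_h$ epochs have trust $f/2$ at $s$, all before $j$. At most $m_h-k$ of them are weak, so at least $k$ are strong. ∎

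For a complete history $s$, let $p_t(s)$ be the probability, given the first $t-1$ episodes, that the learner selects the arms of $s$ when shown its observations. The *exposure* of $s$ is $N_t(s)=\sum_{u\le t}p_u(s)$.

**Lemma 4.2.** *On every run of Trust-MIN and for every complete history $s$,*
$$N_T(s)\le3^H\sum_{j\in J(s)}\bigl(1+2N_{t_j}(s)\bigr).$$

**Proof.** Fix the sequence of leaders. For a prefix $s'$ of $s$, consider the probability that the learner, shown the observations of $s'$, selects its arms and is then following $j$. Let $M_j(s')$ be the sum of these probabilities over the $T$ episodes. It vanishes unless $j\in J(s')$.

We claim that $M_j(s')\le3^hf_j(s')$ when $s'$ contains $h$ arms. For $h=0$, $M_j$ is the length of epoch $j$. Suppose the claim holds at $s'$, which ends with an observation, and let $j\in J(s',i)$.

- If $j$ is weak at $s'$, it is nobody's mentor. Hence $M_j(s',i)=M_j(s')f_j(s',i)/f_j(s')\le3^hf_j(s',i)$.
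- If $j$ is strong at $s'$, it is the mentor of at most one epoch, whose trust is $2f_j(s')$. Hence $M_j(s',i)\le3^h\cdot3f_j(s')=3^{h+1}f_j(s',i)$.

The claim follows, and $N_T(s)=\sum_jM_j(s)\le3^H\sum_{j\in J(s)}f_j(s)$.

The first member of $J(s)$ has trust 1. Any other member $j$ has a predecessor $j'$, and $f_j(s)\le2f_{j'}(s)$. Epoch $j'$ contains $f_{j'}(x_1)$ episodes. Each follows $j'$ all along $s$ with probability $f_{j'}(s)/f_{j'}(x_1)$, by telescoping. Therefore $f_{j'}(s)\le N_{t_j}(s)$, which concludes the proof. ∎

The risk taken in agreement with $\pi$ up to time $t$ is
$$\Lambda_t(\pi)=\int N_t\bigl(s(\omega,\pi(\omega))\bigr)\,\mathbf 1\{r(\omega,\pi)<v^*_\alpha\}\,\nu(d\omega).$$

**Lemma 4.3.** *Let $\Pi$ be finite and let $\hat\pi$ be a leader after $t\le T$ episodes. Then $\mathbb E\Lambda_t(\hat\pi)\le1.6\ln|\Pi|$ if $\alpha=0$, and $\mathbb E\Lambda_t(\hat\pi)\le1.6\,(\ln(T|\Pi|)+2\alpha t+1)$ if $\alpha>0$.*

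**Proof.** Let $Y_t(\pi)$ count the episodes up to $t$ that agree with $\pi$ and have reward below $v^*_\alpha$. Then $\Lambda_t(\pi)$ is the sum of the conditional probabilities of these events given the past.

Put $\kappa=1-1/e$. An indicator $\xi$ with mean $q$ satisfies $\mathbb Ee^{-\xi}=1-\kappa q\le e^{-\kappa q}$. Hence $\mathbb E\exp(\kappa\Lambda_t(\pi)-Y_t(\pi))\le1$ for every $\pi$. Summing over $\Pi$ and applying Jensen's inequality gives
$$\kappa\,\mathbb E\Lambda_t(\hat\pi)\le\ln|\Pi|+\mathbb EY_t(\hat\pi).$$

Let $\pi^*$ attain $v_\alpha^*$. If $Y_t(\pi^*)\le k_t$, the index of $\pi^*$ is at least $v^*_\alpha$. So is that of $\hat\pi$, and thus $Y_t(\hat\pi)\le k_t$. For $\alpha=0$ this holds almost surely, with $k_t=0$.

For $\alpha>0$, $Y_t(\pi^*)$ is dominated by a binomial variable with parameters $(t,\alpha)$. It exceeds $k_t$ with probability at most $e^{(e-1)\alpha t-k_t-1}\le1/T$. Therefore $\mathbb EY_t(\hat\pi)\le k_t+1$. Finally $1/\kappa<1.6$. ∎

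**Theorem 4.4.** *For every finite class $\Pi$ and every law $\nu$, Trust-MIN with $\alpha=0$ satisfies*
$$\mathbb E[C_T]\le(3K\lambda)^H\,\lambda\,(1+4\ln|\Pi|),\qquad\lambda=\lceil\log_2(T+1)\rceil .$$
*In particular $\mathbb E[C_T]=O(K\log|\Pi|\log^2T)$ for contextual bandits. With $\alpha>0$ it satisfies*
$$\mathbb E[C^\alpha_T]\le(3K\lambda)^H\bigl[\lambda\,(5+4\ln(T|\Pi|))+20\,\alpha T\bigr].$$

**Proof.** Each scenario is independent of the past, so
$$\mathbb E[C_T^\alpha]=\mathbb E\int\sum_{\mathbf i}N_T(s(\omega,\mathbf i))\,\mathbf 1\{r(\omega,\mathbf i)<v^*_\alpha\}\,\nu(d\omega).$$
An epoch $j$ belongs to $J(s(\omega,\mathbf i))$ exactly when $\mathbf i=\pi_j(\omega)$. Lemma 4.2 thus gives
$$\mathbb E[C_T^\alpha]\le3^H\sum_j\bigl(1+2\,\mathbb E\Lambda_{t_j}(\pi_j)\bigr).$$
There are at most $\lambda m_1$ terms, and the times $t_j$ are deterministic. The end times of successive complete groups of $m_1$ epochs at least double, so $\sum_jt_j\le3m_1T$. Both bounds now follow from Lemma 4.3 and $m_1=(K\lambda)^H$. ∎

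**Remark.** The second bound shows that the result does not hinge on the essential infimum, which may be determined by very rare events. Take $\alpha=\ln(T|\Pi|)/T<1$. Since $\mathbb P(r(\omega,\pi)\le v_\alpha(\pi))\ge\alpha$, with probability at least $1-1/T$ no policy has a sample minimum above $v_\alpha^*$. The count is therefore also polylogarithmic with respect to the best floor in hindsight.

The same bound handles infinite classes.

**Corollary 4.5.** *If $H=1$ and $d_N<\infty$, then $\mathcal S_T(\Pi)=O(Kd_N\log^4(KT))$.*

**Proof.** Two classical facts are used. First, $\Pi$ induces at most $(nK^2)^{d_N}$ maps on $n$ contexts (Natarajan, 1989). Second, suppose a family of sets induces at most $G$ subsets on any $2n$ points, and $\alpha n\ge8$. Then $n$ i.i.d. points miss some member of probability above $\alpha$ with probability at most $2G\,2^{-\alpha n/2}$ (Blumer et al., 1989).

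For $n=1,2,4,\dots$, let $\Pi_n$ contain one representative of each map induced on the first $n$ contexts. Apply the second fact to the sets $\{x:\pi(x)\ne\pi'(x)\}$, with $G=(2nK^2)^{2d_N}$ and $\alpha_n=\frac2n\log_2(2nG)$.

If $\alpha_n\ge1$, then $n=O(d_N\log(Kn))$, and rounds $n+1,\dots,2n$ may be played arbitrarily. Otherwise, with probability at least $1-1/n$, every policy differs from its representative with probability at most $\alpha_n$. On this event, the level $v^*_{\alpha_n}$ of $\Pi_n$ is at least $a^*$. Run Trust-MIN on these rounds with class $\Pi_n$, risk level $\alpha_n$ and horizon $n$. By Theorem 4.4 the expected count is $O(Kd_N\log^3(Kn))$. Summing over $n\le T$ concludes the proof. ∎

### 4.2 Adversarial environments

The usual eluder argument applies to MIN.

**Proposition 4.6.** *If $H=1$, MIN satisfies $C_T\le d_E$ on every sequence.*

**Proof.** Let $(x_j,b_j)$ and $\pi_j$ be the context, arm and leader of the $j$-th catastrophe, for $j\le n=C_T$. Let $\pi_{n+1}$ attain $a^*$. Its index is always at least $a^*$, and hence so is that of a leader. Each $\pi_j$ therefore disagrees with all earlier catastrophes, which gives (1). ∎

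For Rank-MIN, the potential $Z$ bounds the number of catastrophes, and $\Phi$ bounds the number of episodes in which $Z$ increases.

**Lemma 4.7.** *One has $\sigma_{\ell^*}\le\sigma_\ell<2\sigma_{\ell^*}$ for $\ell\in I$. The learner can enforce either of the inequalities (2) and (3), whatever the scenario.*

**Proof.** The sizes $\sigma_\ell$ are nonincreasing. For $\ell\in I$, one has $\sigma_\ell\le Z\gamma^{-\ell}<\gamma^{\ell^*+1-\ell}\sigma_{\ell^*}\le2\sigma_{\ell^*}$.

Let $\sigma$ be the cardinality. Given weights on $\Pi$, select at each step the arm with the largest weight among the policies still in agreement. A share at least $1/\bar K$ of the weight then agrees with the episode. The weights $\sum_{\ell>\ell^*}\gamma^{2\ell}\mathbf 1\{\pi\in V_\ell\}$ give (2). The weights $\mathbf 1\{\pi\in V_{\ell^*}\}$ give (3), since $V_{\ell^*}\subseteq V_\ell$ for $\ell\in I$.

Let $\sigma=2^{d_L}$ and let $x$ be the context. For nonempty $V$, some arm $i$ is such that $\{\pi\in V:\pi(x)\ne i\}$ has smaller dimension than $V$. Otherwise, attaching $K$ trees below the root $x$ would give a tree of depth $d_L(V)+1$. Selecting this arm removes at least half of $\sigma(V)$. Assign such an arm to each nonempty $V_\ell$ with $\ell>\ell^*$. One arm receives a share at least $1/K$ of $\Phi^+$, which gives (2).

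By the first claim, the nested sets $V_\ell$, $\ell\in I$, have the same dimension. An arm that lowers the dimension of the largest one lowers that of all of them, which gives (3). ∎

**Lemma 4.8.** *Let $Z',\Phi'$ be the potentials after an episode. Then $Z'\le\gamma Z$ and $\Phi'\le\gamma^2\Phi$. If $Z'>Z$, then $\Phi'\le\gamma^2\bigl(1-\frac1{5\bar K}\bigr)\Phi$.*

**Proof.** Let $\rho\ge0$ be the number of past episodes sorted before the new one. Then
$$\sigma'_\ell=\sigma_\ell\quad(\ell\le\rho),\qquad\sigma'_{\ell+1}=\sigma_\ell-\delta_\ell\quad(\ell\ge\rho).$$
Thus $Z'\le\gamma Z$. Using $\sigma'_\ell\le\sigma_{\ell-1}$ for $\ell\le\rho$, one also gets
$$\Phi'\le\gamma^2\Bigl(\Phi-\sum_{\ell\ge\rho}\gamma^{2\ell}\delta_\ell\Bigr).\tag{4}$$

Suppose $Z'>Z$. Then $\gamma^{\ell+1}(\sigma_\ell-\delta_\ell)>Z$ for some $\ell\ge\rho$, and necessarily $\ell\le\ell^*$. If (2) was enforced, the sum in (4) is at least $\Phi^+/(2\bar K)\ge\Phi/(5\bar K)$, as required.

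Suppose (3) was enforced. For $k\in I$, Lemma 4.7 and $g\ge2\bar K$ give
$$\gamma(\sigma_k-\delta_k)\le\gamma\bigl(1-\tfrac1{2\bar K}\bigr)\sigma_k\le\sigma_k .$$
Hence $\ell\notin I$, so $\rho\le\ell^*-g$. The sum in (4) then includes all of $I$, and is at least
$$\frac{\sigma_{\ell^*}}{\bar K}\sum_{k\in I}\gamma^{2k}=\frac{3\gamma^{2\ell^*}\sigma_{\ell^*}}{4\bar K(1-\gamma^{-2})}.$$
On the other hand,
$$\tfrac35\Phi\le\sum_{k\le\ell^*}\gamma^{2k}\sigma_k\le Z\sum_{k\le\ell^*}\gamma^k\le\frac{\gamma^{2\ell^*+1}\sigma_{\ell^*}}{1-\gamma^{-1}}.$$
The ratio of the two right-hand sides is $3/(4\bar K(1+\gamma))$. This is at least $1/(3\bar K)$, because $\gamma\le2^{1/4}<5/4$. The sum in (4) is again at least $\Phi/(5\bar K)$. ∎

**Theorem 4.9.** *Let $D=\log_2|\Pi|$, or $D=d_L$ if $H=1$, and assume $D<\infty$. With a suitable $g$, Rank-MIN satisfies on every sequence*
$$C_T\le6\sqrt{K^H\,T\,D}.$$

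**Proof.** The bound is trivial if $T<\bar KD$. Otherwise take $g=\lceil\sqrt{7\bar KT/D}\,\rceil\ge2\bar K$.

Let $k$ be the number of episodes in which $Z$ increases. The terms $\ell\le0$ of $\Phi$ never change, and they make up its initial value. By Lemma 4.8, $1\le\gamma^{2T}e^{-k/(5\bar K)}$, hence $k\le7\bar KT/g$.

At the end, the catastrophes are the $C_T$ worst episodes, and a policy attaining $a^*$ agrees with none of them. Thus $\sigma_{C_T}\ge1$ and $\gamma^{C_T}\le Z\le2^D\gamma^k$. It follows that
$$C_T\le gD+\frac{7\bar KT}g\le2\sqrt{7\bar KTD}+D\le6\sqrt{\bar KTD},$$
where the last step uses $\sqrt{\bar KTD}\ge\bar KD\ge2D$. ∎

**Discussion.** Rank-MIN is deterministic, so the bound also holds against an adversary who chooses each reward after seeing the arms.

## 5. Hard problems and classification

This section builds two families of hard problems. In both, a *cautious* arm pays $\theta_j=1/(j+1)$ at stage $j$, and a *bold* arm pays 0 or 1. Caution is a catastrophe if stage $j$ is the last one. The learner must therefore be bold at every stage, and collects zeros along the way.

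Throughout, $H=1$, $\theta_0=1$, and $V$ denotes the worst-case expected count of an arbitrary learner in the setting at hand. Adversarial sequences shorter than $T$ are completed with rounds in which all arms pay 1. Environments may be randomized, since averaging preserves the bound $V$.

### 5.1 Arbitrary classes

**Proposition 5.1.** *Let $1\le n\le\min(d_E,T)$ and $0<\epsilon\le1/2$. Then*
$$\mathcal A_T(\Pi)\ge\frac n{1+n/\lfloor T/n\rfloor},\qquad\mathcal S_T(\Pi)\ge\frac{n\,(1-\epsilon-e^{-\epsilon^{2n}T})}{1+2\epsilon n}.$$

**Proof.** Take a sequence satisfying (1). A round of type $2j-1$ or $2j$ has context $x_j$, and all arms but $b_j$ pay $\theta_j$. Arm $b_j$ pays 1 in type $2j-1$ and 0 in type $2j$. Two facts follow from (1).

- Policy $\pi_{n+1}$ always earns at least $\theta_n>0$. So every zero is a catastrophe.
- If only types up to $2j-1$ occur, $\pi_j$ always earns at least $\theta_{j-1}>\theta_j$. So avoiding $b_j$ in a round of type $2j-1$ is then a catastrophe.

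*Adversarial case.* Let $\tau=\lfloor T/n\rfloor$. Stage $j$ consists of $U_j-1$ rounds of type $2j-1$, then one round of type $2j$. The $U_j$ are independent and uniform in $[\tau]$.

Consider also the sequence that is identical up to stage $j-1$ and ends with $\tau$ rounds of type $2j-1$. Let $y_u$ be the probability of avoiding $b_j$ in the $u$-th of these rounds. By the second fact, $\sum_uy_u\le V$. In the original sequence, the learner avoids the zero of stage $j$ with probability $\frac1\tau\sum_uy_u$. Hence $V\ge n(1-V/\tau)$, which is the first bound.

*Stochastic case.* Draw the types i.i.d. in $[2n]$, with $\mathbb P(\text{type}>k)=\epsilon^k$ for $k<2n$. Their probabilities satisfy $q_{2j}\le2\epsilon q_{2j-1}$.

Fix $j$ and consider the environment conditioned on types up to $2j-1$. Let $y_t$ be the probability that the learner, after $t-1$ rounds in this environment, avoids $b_j$ when shown $x_j$. By the second fact, $q_{2j-1}\sum_{t\le T}y_t\le V$.

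In the full environment, consider the first round of type at least $2j$. The rounds before it follow the conditioned law. It comes after time $T$ with probability at most $e^{-\epsilon^{2n}T}$. Its type exceeds $2j$ with probability at most $\epsilon$. The probability that it comes by time $T$, has type $2j$ and sees $b_j$ avoided is at most $q_{2j}\sum_ty_t\le2\epsilon V$. In all other cases it yields a zero of type $2j$.

Summing over $j$ gives $V\ge n(1-\epsilon-e^{-\epsilon^{2n}T}-2\epsilon V)$, which is the second bound. ∎

### 5.2 Finite classes

To capture the dependence on $K$ and $|\Pi|$, each stage is given a learning problem of its own. Let $K\ge3$, $P\ge(16T)^4$, $Q=\lfloor P/T\rfloor$, $L=\frac14\log_2P\ge4$ and $n\le T$.

Contexts are pairs $(j,z)$ with $j\in[n]$ and $z:[Q]\to[K-1]$. Arm $K$ is cautious and the others are bold. For $j\in[n]$ and $u\in[Q]$, policy $\pi_{j,u}$ selects $z(u)$ in the contexts $(j,z)$ and arm $K$ elsewhere. There are at most $P$ policies.

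Hidden values $u_1,\dots,u_n$ are drawn independently and uniformly in $[Q]$. A round of type $j$ has context $(j,z)$ with a fresh uniform $z$. Arm $K$ pays $\theta_j$, arm $z(u_j)$ pays 1, and the other arms pay independent fair coin flips in $\{0,1\}$. The sequence of types is independent of all these draws.

If only types up to $j$ occur, $\pi_{j,u_j}$ always earns at least $\theta_{j-1}$. Zeros are thus always catastrophes, and caution in type $j$ is one when no higher type can occur.

**Lemma 5.2.** *Let $k$ be an integer with $1\le k\le(K-1)L/8$. Suppose that with probability at least $11/12$ the learner makes at least $k$ bold plays in rounds of type $j$. Then it gathers at least $k/24$ zeros in these rounds, in expectation.*

**Proof.** Write $u=u_j$. Call a bold play of type $j$ a *hit* if it selects $z(u)$. For $v\in[Q]$, let $W(v)$ be the product of twice the reward over the past bold plays of type $j$ that selected $z(v)$. The posterior of $u$ is $w(v)=W(v)/\sum W$, and $W(u)=2^{\#\text{hits}}$.

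Call $v$ *light* if $w(v)\le(16T)^{-2}$. Under a fresh $z$, the posterior mass of the light values sent to a given arm has mean at most $1/(K-1)$. The variances of these masses sum to at most $(16T)^{-2}$. So the positive part of the excess of the largest mass over $1/(K-1)$ has mean at most $1/(16T)$.

Let $X$ count the hits, among the first $k$ bold plays of type $j$, made while $u$ is light. Summing over the $T$ rounds,
$$\mathbb EX\le\frac k{K-1}+\frac1{16}\le\min\Bigl(\frac{9k}{16},\frac{9L}{64}\Bigr).$$

A play of an arm with posterior mass $q$ multiplies $\sum W$ by $1\pm q$ with probability $(1\pm q)/2$. Hence $Q/\sum W$ is a nonnegative supermartingale started at 1. By Ville's inequality, with probability at least $7/8$ it always stays below 8. On this event $u$ is light as long as there have been at most $L$ hits, because
$$\frac{8\cdot2^L}Q\le\frac{16T}{P^{3/4}}\le(16T)^{-2}.$$
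On the same event, a hit with $u$ not light can thus occur among the first $k$ bold plays only if $X>L$. The expected number of hits among these plays is therefore at most
$$\mathbb EX+k\Bigl(\frac18+\frac{\mathbb EX}L\Bigr)\le k\Bigl(\frac9{16}+\frac18+\frac9{64}\Bigr)<\frac{5k}6 .$$
In expectation, at least $11k/12$ of the first $k$ bold plays take place, so at least $k/12$ are not hits. Each of those pays 0 with probability $1/2$. ∎

**Proposition 5.3.** *There is an absolute constant $c>0$ with the following property. For $K\ge3$, $T\ge4$ and $P\ge(16T)^4$, some class of at most $P$ policies has*
$$\mathcal A_T\ge c\min\bigl(T,\sqrt{KT\log P}\bigr).$$
*If moreover $T\ge9K\log_2P$, some class of at most $P$ policies has*
$$\mathcal S_T\ge c\,K\log P\ \frac{\log T}{\log(K\log P)}.$$

**Proof.** Let $k_0=\lfloor(K-1)L/8\rfloor\ge1$, which is of order $K\log P$.

*Adversarial case.* Let $k=\min(k_0,\lfloor T/4\rfloor)$, $\tau=\lceil\sqrt{kT}\rceil\ge2k$ and $n=\lfloor T/\tau\rfloor$. Present $\tau$ rounds of each type, in increasing order.

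Suppose that for some $j$ there are fewer than $k$ bold plays of type $j$ with probability above $1/12$. Stopping the sequence after stage $j$ then gives $V\ge(\tau-k)/12\ge\tau/24$. Otherwise Lemma 5.2 gives $V\ge nk/24$. In both cases $V\ge\sqrt{kT}/96$.

*Stochastic case.* Let $k=k_0$ and $n=\max(1,\lfloor\ln T/\ln(288k\ln T)\rfloor)$. Put $\tau=4nk$ and $\epsilon=1/(72\tau)$. Then $\epsilon^{-n}\le T$; for $n=1$ this uses $288k\le9K\log_2P$. Draw the types i.i.d. in $[n]$, with $\mathbb P(\text{type}>j)=\epsilon^j$ for $j<n$.

Suppose $V<nk/24$ and fix $j$. By Markov's inequality and a union bound, with probability at least $1-2/72$ the first $\tau$ rounds of type at least $j$ come by time $T$ and all have type $j$.

Before the first type above $j$, the rounds follow the law conditioned on types up to $j$. Under that law caution in type $j$ is a catastrophe, so the expected number of such plays in this period is at most $V$. Hence there are fewer than $k$ bold plays of type $j$ with probability at most $2/72+V/(\tau-k)\le3/72$.

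Lemma 5.2 then gives $V\ge nk/24$, a contradiction. The claimed order follows from $\ln T\le\ln P$. ∎

### 5.3 Classification

**Theorem 5.4.** *Let $\Pi$ be any class of contextual policies over $K$ arms.*

1. *If $d_E<\infty$, then $\mathcal S_T\le\mathcal A_T\le d_E$, the upper bound being guaranteed by MIN, and both values tend to $d_E$ as $T\to\infty$.*
2. *If $d_E=\infty$ and $d_N<\infty$, then $\mathcal S_T$ is $\Omega(\log T/\log\log T)$ and $O(Kd_N\log^4(KT))$. If $d_N=\infty$, then $\mathcal S_T\ge T/4$.*
3. *If $d_E=\infty$ and $d_L<\infty$, then $\frac12\lfloor\sqrt T\rfloor\le\mathcal A_T\le6\sqrt{Kd_LT}$. If $d_L=\infty$, then $\mathcal A_T\ge T/K$.*

**Proof.** The upper bounds are Proposition 4.6, Corollary 4.5 and Theorem 4.9. The sublinear lower bounds come from Proposition 5.1:

- For item 1, take $n=d_E$, let $T\to\infty$ and then $\epsilon\to0$.
- For item 2, take the largest $n$ with $(8n)^{2n}\le T$ and $\epsilon=1/(8n)$. This gives $\mathcal S_T\ge n/3$.
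- For item 3, take $n=\lfloor\sqrt T\rfloor$.

The linear bounds are the standard ones, and hold even when $a^*=1$ is known. If $d_N=\infty$, draw the contexts uniformly from a set of size $2T$ as in the definition of $d_N$. At each context, one of the two given arms, chosen once at random, pays 1, and all other arms pay 0. Each round shows a new context with probability at least $1/2$, and the learner then gets 0 with probability at least $1/2$.

If $d_L=\infty$, follow a uniformly random path $(x_t,b_t)$ in a tree of depth $T$. Arm $b_t$ pays 0 and the others pay 1. The learner selects $b_t$ with probability $1/K$. ∎

**Remark.** Take two arms, infinitely many contexts, and the policies that select arm 2 in exactly one context. Here $d_L=1$, so one catastrophe suffices when the level is given. But $d_E=\infty$, so an adversary forces order $\sqrt T$ catastrophes when it is not. For linear threshold policies in fixed dimension, the count is polylogarithmic on i.i.d. data and linear on arbitrary data.

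## 6. Discussion and perspectives

The first contribution shows that a learner need not be told which safety level to aim for. In a stochastic environment of fixed depth, it meets the best attainable guarantee in all but polylogarithmically many episodes, in expectation. This gives a max-min answer to the question of Galichet et al. (2013) on safe sequential decision making. It combines two of their ideas: MIN proposes the policies, and a preference for well-tried choices limits their use.

The second contribution delimits what is possible. MIN is optimal in the long run whenever a bounded count is achievable. For every other class of contextual policies, an adversary forces order $\sqrt T$ catastrophes or more.

Several gaps remain. For finite classes, the stochastic upper and lower bounds differ by a factor $\log T\cdot\log(K\log|\Pi|)$. For infinite classes, the power of $\log T$ is not determined. An exponential dependence on the depth is unavoidable, since a tree without observations is a MAB with $K^H$ arms and $d_E=K^H-1$. It is open whether the factor $(\log T)^H$ is also needed.

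A first perspective concerns positive risk levels. Theorem 4.4 inflates the tolerated count $\alpha T$ by a factor of order $(3K\lambda)^H$, which one would like to bring down to 1. A second one is computational, as Rank-MIN enumerates the policies while Trust-MIN only needs to find leaders. Finally, the count ignores how far the rewards rise above the safety level, and combining it with a guarantee on the mean is left open.
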